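# The exact modulus of continuity for Hadamard well-posedness of variational inequalities of Višik type

Claude

*Autonomous unpublished manuscript*

**Abstract** We study scalar variational inequalities for the operator $-\operatorname{div}a(x,u,\nabla u)+\mu u$, $\mu>0$, on a bounded Lipschitz domain of $\mathbb R^N$, $N\ge2$. The flux $a$ is strongly monotone and Lipschitz in the gradient. In $u$ it has a modulus of continuity $\omega$, uniform in the other variables and subject to two monotonicity conditions. If
$$\int_0^1\Big(\frac{t}{\omega(t)^2}\Big)^{1-1/N}\frac{dt}{t}=\infty,$$
then every such problem with an order convex constraint set is Hadamard well-posed. This condition is strictly weaker than the classical one, $\int_0^1\omega^{-2}=\infty$. If the integral converges, there is a single flux $\nabla u+b(x,u)$ with modulus $\omega$ whose Dirichlet and Neumann problems have a continuum of solutions for every bounded load and every $\mu>0$.

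**Keywords** Parametric variational inequalities · Hadamard well-posedness · Mosco convergence · Comparison principle · Nonuniqueness

**Mathematics Subject Classification** 49K40 · 49J40 · 35J62 · 35A02

## 1 Introduction

A parametric equilibrium problem is Hadamard well-posed when it has one solution and the solutions of nearby problems converge to it. Bogdan and Kolumbán [5,6] proved that the solution map is closed under Mosco convergence of the domains and suitable convergence of the bifunctions, provided that the limit bifunction is topologically pseudomonotone. On a compact space this yields Hadamard well-posedness, if the solution is assumed to be unique. Their main examples are differential operators of Višik type. We determine how much continuity such an operator needs, in the uniformly elliptic case, for uniqueness to hold.

Let $\Omega\subset\mathbb R^N$, $N\ge 2$, be a bounded Lipschitz domain and $X=H^1(\Omega)$. A parameter $p=(a,\mu,h,D)$ consists of a flux $a(x,z,\xi)$, a number $\mu>0$, a load $h\in X^*$ and a nonempty closed convex set $D\subset X$. The problem is:

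$(EP)_p$ Find $u\in D$ such that
$$f_p(u,v):=\int_\Omega a(x,u,\nabla u)\cdot\nabla(v-u)+\mu\int_\Omega u(v-u)-\langle h,v-u\rangle\ge0,\quad\forall v\in D.$$

Its solution set is $S(p)$. Two properties will concern us:

(i) if $p_n\to p$ and $u_n\in S(p_n)$, then a subsequence of $(u_n)$ converges in norm to an element of $S(p)$ (*generalized Hadamard well-posedness at* $p$);

(ii) in addition, $S(p)$ is a singleton (*Hadamard well-posedness at* $p$).

Results of type (i) go back to Mosco [17]; see [6,11,22] for well-posedness in abstract settings. Property (ii) is more delicate, because the dependence of $a$ on $u$ destroys monotonicity. Let $\omega$ be the modulus of continuity of this dependence. Uniqueness for Lipschitz dependence was proved by Artola [3]; see also Boccardo, Gallouët and Murat [4]. Without a term of order zero, uniqueness may fail for Hölder dependence [2,9]. With a strictly increasing term of order zero, Carrillo and Chipot [9] and Chipot and Michaille [10] obtained uniqueness under the condition
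$$\int_0^1\frac{dt}{\omega(t)^2}=\infty, \tag{1}$$
which is also the condition of Yamada and Watanabe [21] for stochastic equations. To our knowledge, (1) is the weakest known condition on $\omega$ that gives uniqueness without regularity in $x$.

We show that (1) is not optimal, and that the optimal condition depends on the dimension:

$$\textbf{(U)}\qquad \int_0^1\Big(\frac{t}{\omega(t)^2}\Big)^{1-1/N}\frac{dt}{t}=\infty .$$

We assume throughout that $\omega(t)/\sqrt t$ is nonincreasing and that $\omega(t)/t^\kappa$ is nondecreasing for some $\kappa>0$. The flux is strongly monotone and Lipschitz in $\xi$, and its modulus in $z$ is uniform in $(x,\xi)$.

Under **(U)**, the problem is Hadamard well-posed for every load and every order convex $D$ (Theorem 2). This covers Dirichlet, Neumann, obstacle and Signorini problems. If **(U)** fails, then well-posedness can fail for all bounded loads at once: one flux $\xi+b(x,z)$ with modulus $\omega$ gives a continuum of solutions of the Dirichlet and Neumann problems for each $h\in L^\infty(\Omega)$ and each $\mu>0$ (Theorem 3). For instance, the modulus $\sqrt t\,\log(1/t)$ guarantees well-posedness in the plane, whereas in space it allows nonuniqueness for every bounded load.

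Several earlier ideas enter the proofs. The truncations in Sect. 3.1 are those of [9,10]; the new step is to combine them with cuts in space and an iteration over scales. Vector fields that vanish on a set carrying their divergence are related to the constructions of Whitney [19] and Alberti [1]; see also Ponce [18]. We build such fields from irrigation trees, for which $1-1/N$ is the known critical exponent [20]. Theorem 3 is an elliptic counterpart of the everywhere nonunique differential equations of Lavrentieff [14] and Hartman [13].

Section 2 contains the hypotheses and property (i). In Sect. 3 we prove a removability theorem for zero sets and deduce well-posedness. Section 4 constructs an unstable cell. In Sect. 5 the cells are assembled into one flux, and applications are given. We do not treat degenerate operators or systems. Moduli that grow with $|\xi|$, which the classical results allow, are considered only in Remark 1.

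## 2 Definitions and auxiliary results

**Definition 1** A function $\omega:[0,\infty)\to[0,\infty)$, vanishing exactly at $0$, is an *admissible modulus* if $\omega(t)/\sqrt t$ is nonincreasing and $\omega(t)/t^\kappa$ is nondecreasing on $(0,\infty)$ for some $\kappa\in(0,1/2]$.

From now on $\omega$ is admissible. Put
$$\lambda(t)=\frac t{\omega(t)},\qquad \gamma(t)=\Big(\frac t{\omega(t)^2}\Big)^{1-1/N}.$$
For $M\ge1$ we have
$$M^{1/2}\lambda(t)\le\lambda(Mt)\le M\lambda(t),\qquad\gamma(t)\le\gamma(Mt)\le M\gamma(t). \tag{2}$$
Thus **(U)** says that $\sum\gamma(t)=\infty$, where $t$ runs over the *dyadic* numbers $2^{-k}$, $k\ge0$. Multiplying $\omega$ by a positive constant affects neither admissibility nor **(U)**.

A *flux* is a map $a:\Omega\times\mathbb R\times\mathbb R^N\to\mathbb R^N$ with the following properties:

(A1) $a$ is a Carathéodory map and $\sup_z|a(\cdot,z,0)|\in L^2(\Omega)$;

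(A2) for some $\nu>0$,
$$(a(x,z,\xi)-a(x,z,\xi'))\cdot(\xi-\xi')\ge\nu|\xi-\xi'|^2,\qquad |a(x,z,\xi)-a(x,z,\xi')|\le\nu^{-1}|\xi-\xi'|.$$

It *has modulus* $\omega$ if, moreover,

(A3) $|a(x,z,\xi)-a(x,z',\xi)|\le\omega(|z-z'|)$.

**Definition 2** A set $D\subset X$ is *order convex* if, together with $u$ and $v$, it contains each $\tilde u\in X$ with $\min\{u,v\}\le \tilde u\le\max\{u,v\}$.

**Definition 3** We write $(a_n,\mu_n,h_n,D_n)\to(a,\mu,h,D)$ if:

(a) $\mu_n\to\mu$, and $h_n\to h$ in $X^*$;

(b) the $a_n$ satisfy (A2) with a common $\nu$, and $|a_n-a|\le\varepsilon_n(k(x)+|z|+|\xi|)$ with $k\in L^2(\Omega)$ and $\varepsilon_n\to0$;

(c) $D_n\to D$ in the sense of Mosco: every point of $D$ is a norm limit of points $v_n\in D_n$, and all weak limits of subsequences of points $u_n\in D_n$ belong to $D$.

The next statement is essentially known; compare [5] and [6, Corollary 2].

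**Proposition 1** *For every $p$, the set $S(p)$ is nonempty and compact, and $(EP)_p$ is generalized Hadamard well-posed at $p$.*

*Proof* The operator is bounded, coercive and pseudomonotone [16], so a solution exists by the theorem of Brézis [7].

Let $p_n\to p$ and $u_n\in S(p_n)$. Testing with a convergent sequence $v_n\in D_n$ shows that $(u_n)$ is bounded. Along a subsequence, $u_n\rightharpoonup u\in D$ in $X$ and $u_n\to u$ in $L^2$. Take $\hat u_n\in D_n$ with $\hat u_n\to u$. Then $a_n(x,u_n,\nabla\hat u_n)\to a(x,u,\nabla u)$ in $L^2$. Hence $f_{p_n}(u_n,\hat u_n)\ge0$ and (A2) give $\|\nabla(u_n-\hat u_n)\|_2\to0$. So $u_n\to u$ in $X$, and passing to the limit gives $u\in S(p)$. The choice $p_n=p$ gives compactness. □

A measurable matrix field $A$ is called *elliptic* if $A\xi\cdot\xi\ge\nu|\xi|^2$ and $|A\xi|\le\nu^{-1}|\xi|$ for some $\nu>0$. Symmetry is not required.

**Proposition 2** ([12], Theorems 8.17, 8.18, 8.24)

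(a) *Let $A$ be elliptic, and let $0\le u\in H^1(B(0,4))$ solve $-\operatorname{div}(A\nabla u+G)=g$, where $|G|\le u+g_0$. Then*
$$\sup_{B(0,1)}u\le C(N,\nu)\Big(\inf_{B(0,1)}u+\|g_0\|_{L^{2N}}+\|g\|_{L^N}\Big).$$

(b) *Solutions of $-\Delta u+\mu u=g+\operatorname{div}G$ satisfy interior Hölder estimates in terms of $\|u\|_2$, $\|g\|_\infty$ and $\|G\|_\infty$.*

## 3 Hadamard well-posedness

The main step is to show that a subsolution on $\{w>0\}$ is also a subsolution across $\{w=0\}$.

**Theorem 1** *Suppose that **(U)** holds. Let $O\subset\mathbb R^N$ be bounded and open, $0\le w\in H^1(O)$, and $J=A\nabla w+F$, where $A$ is elliptic and $|F|\le\omega(w)$. Put*
$$K(\varphi)=\int_OJ\cdot\nabla\varphi .$$
*Assume that $K(\varphi)\le0$ for each compactly supported $\varphi\in H^1(O)$ that is nonnegative and bounded by a multiple of $w$. Then $K(\varphi)\le0$ for all nonnegative $\varphi\in H^1_0(O)$.*

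In Sects. 3.1 and 3.2 we work under these hypotheses. The constants $c,C>0$ depend only on $N,\nu,\kappa$. The letter $\eta$ denotes a nonnegative Lipschitz function on $\mathbb R^N$ with compact support in $O$.

### 3.1 Estimates at one level

We have $J=0$ a.e. on $\{w=0\}$, and
$$J\cdot\nabla w\ge c(|J|^2+|\nabla w|^2)-C\omega(w)^2. \tag{3}$$
For $t>0$ let $E_t=\{0<w<2t\}$ and $W_t=(w/t)^\kappa1_{E_t}$. Then
$$\omega(w)1_{E_t}\le C\omega(t)W_t,\qquad\sum_{t\le T,\ t\text{ dyadic}}W_t\le C1_{E_T}. \tag{4}$$

Let $H_t(s)=\min\{1,(s-t)_+/t\}$. The test functions $\varphi H_t(w)$ show that $\operatorname{div}(H_t(w)J)\ge H_t'(w)J\cdot\nabla w$. By (3), if $C_0$ is large enough, the distribution
$$e_t=\frac t{\omega(t)^2}\operatorname{div}(H_t(w)J)+C_0W_t$$
is a nonnegative measure and
$$e_t\ge W_t+c\,\omega(t)^{-2}|\nabla w|^21_{\{t<w<2t\}}.$$
In particular, $1_{\{t<w<2t\}}+\lambda(t)|\nabla H_t(w)|\le Ce_t$. The $L^1$ Poincaré inequality for $H_t(w)$ therefore gives
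$$\min\big\{|B\cap\{w>t\}|,\ |B\cap\{w<2t\}|\big\}\le C\frac r{\lambda(t)}\,e_t(B) \tag{5}$$
for every ball $B\subset O$ of radius $r\ge\lambda(t)$.

We also use $R_t(s)=\int_0^{\min\{s,2t\}}dr/\omega(r)$, whose maximum $R_t(2t)$ is comparable to $\lambda(t)$. Test with $\eta^2(R_t(w)-\varepsilon)_+$, apply (3), and let $\varepsilon\to0$. This gives
$$c\int_{E_t}\eta^2\frac{|J|^2}{\omega(w)}\le C\int_{E_t}\eta^2\omega(w)-\int R_t(w)J\cdot\nabla\eta^2. \tag{6}$$

**Lemma 1** *For all $t>0$ and all $\eta$,*
$$2K(\eta^2)+\frac{\omega(t)^2}t\int\eta^2\,de_t\le C\frac{\omega(t)^2}t\int W_t\big(\eta^2+\lambda(t)^2|\nabla\eta|^2\big).$$

*Proof* Write $\lambda=\lambda(t)$. Dividing (6) by $R_t(2t)$, we obtain
$$K(\eta^2)+\frac c\lambda\int_{E_t}\eta^2\frac{|J|^2}{\omega(w)}\le\frac C\lambda\int_{E_t}\eta^2\omega(w)+2\int_{E_t}\eta|\nabla\eta||J|.$$
The definition of $e_t$ gives
$$K(\eta^2)+\frac{\omega(t)^2}t\int\eta^2de_t\le C_0\frac{\omega(t)^2}t\int W_t\eta^2+2\int_{E_t}\eta|\nabla\eta||J|.$$
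Add these inequalities, and use $4\eta|\nabla\eta||J|\le c\eta^2|J|^2/(\lambda\omega(w))+C\lambda\omega(w)|\nabla\eta|^2$ together with (4). □

**Lemma 2** *There is $\varepsilon_0=\varepsilon_0(N,\nu,\kappa)>0$ with the following property. Let $\lambda=\lambda(t)$, $B(x,4\lambda)\subset O$ and $e_t(B(x,4\lambda))\le\varepsilon_0\lambda^N$. Then the density of $\{w>t\}$ in $B(x,4\lambda)$ is either greater than $3/4$ or less than $1/4$. In the second case $w<2t$ a.e. in $B(x,\lambda)$.*

*Proof* The alternative follows from (5). In the second case (5) also gives $|B(x,4\lambda)\cap\{w>t\}|\le C\varepsilon_0\lambda^N$.

Put $w_1=t^{-1}\int_0^wH_t(s)\,ds$ and rescale the ball to $B(0,4)$. In the new variable,
$$-\operatorname{div}(A\nabla w_1+G)=C_0W_t-e,\qquad G=H_t(w)F/\omega(t),$$
where $e\in H^{-1}$ is a nonnegative measure of mass at most $\varepsilon_0$. Moreover,
$$|G|\le (w/t)1_{\{w>t\}}\le w_1+2\cdot1_{\{w>t\}}.$$

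Let $w_2\in H^1_0(B(0,4))$ solve $-\operatorname{div}(A\nabla w_2)=e$. Then $w_2\ge0$. Also $\|w_2\|_1\le C\varepsilon_0$, by duality with the bounded solution of the adjoint Dirichlet problem with right-hand side $1$. Since $w_1=0$ on at least half of $B(0,1)$, the infimum of $w_1+w_2$ on this ball is at most $C\varepsilon_0$.

Now apply Proposition 2(a) to $w_1+w_2$. As $W_t\le2$ and $\int W_t\le\varepsilon_0$, we get $w_1\le C\varepsilon_0^{1/(2N)}$ on $B(0,1)$. For small $\varepsilon_0$ this gives $w_1<1/2$, that is, $w<2t$. □

For a ball $B$, let $mB$ be the concentric ball with $m$ times its radius.

**Lemma 3** *Let $B$ be a ball of radius $L\ge\lambda=\lambda(t)$ with $8B\subset O$. At least one of the following holds:*

(a) $|B\cap\{w<2t\}|\le C(L/\lambda)^{N-1}e_t(8B)$;

(b) *there is a Lipschitz function $\chi$ with $1_B\le\chi\le1_{2B}$, $|\nabla\chi|\le2/L$ and*
$$\int|J||\nabla\chi|\le C\frac{\omega(t)}L\int_{3B}W_t.$$

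*Proof* Let $\varepsilon_1>0$ be a small constant. If $e_t(8B)>\varepsilon_1\lambda^{N-1}L$, then (a) holds. It also holds if the minimum in (5), for the ball $8B$, is attained by the second term. We may thus assume that
$$e_t(8B)\le\varepsilon_1\lambda^{N-1}L,\qquad|8B\cap\{w>t\}|\le C\varepsilon_1L^N.$$

Call $x\in3B$ *irregular* if $e_t(B(x,4\lambda))>\varepsilon_0\lambda^N$. Call the other points *high* or *low* according to the two cases of Lemma 2. Consider the spheres concentric with $B$ with radii in $(L,3L)$.

A maximal disjoint family of balls $B(x,4\lambda)$ with irregular centres has at most $\varepsilon_1L/(\varepsilon_0\lambda)$ members, and their doubles cover the irregular points. So the radii of the spheres that contain an irregular point form a set of measure at most $16\varepsilon_1L/\varepsilon_0$.

Every other sphere is entirely high or entirely low, because it is connected and the density is continuous in $x$. By Fubini's theorem the high points have measure at most $C\varepsilon_1L^N$. Hence, for small $\varepsilon_1$, all spheres are low except for a set of radii of measure at most $L/2$.

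We can therefore choose radial functions with $1_B\le\chi\le1_{2B}\le\zeta\le1_{3B}$, whose gradients are bounded by $2/L$ and vanish a.e. off the low spheres. By Lemma 2 these gradients vanish a.e. on $\{w\ge2t\}$. Use (6) with $\eta=\zeta$. Since $R_t(w)|\nabla\zeta|\le C$, Young's inequality gives
$$\int_{E_t\cap2B}|J|\le\int_{E_t\cap2B}\Big(\frac{|J|^2}{\omega(w)}+\omega(w)\Big)\le C\int_{E_t\cap3B}\omega(w).$$
Together with (4), this proves (b). □

### 3.2 Iteration over the levels

For $\theta>0$ put
$$\varrho(t,\theta)=\Big(\frac{\omega(t)^2}{\theta t}\Big)^{1/N},\qquad\ell(t,\theta)=\varrho(t,\theta)\lambda(t).$$
Since $\ell^N=t\lambda^{N-2}/\theta$, we have
$$\varrho(t,\theta)^{1-N}=\theta^{1-1/N}\gamma(t),\qquad\ell(t/M,\theta)\le M^{-1/2}\ell(t,\theta)\quad(M\ge1). \tag{7}$$
With $\varrho=\varrho(t,\theta)$ and $\ell=\ell(t,\theta)$, Lemma 1 implies
$$K(\eta^2)\le C\theta\int W_t\big(\varrho^N\eta^2+\varrho^{N-2}\ell^2|\nabla\eta|^2\big). \tag{8}$$

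Define $\eta^\sharp_r(x)=\eta(x)+r\|\nabla\eta\|_{L^\infty(B(x,r))}$, so that $\eta\le\eta_r^\sharp(x)$ on $B(x,r)$. We consider the statement

$$\mathbf I(T,\theta):\qquad K(\eta^2)\le\theta\int_{E_T}\big(\eta^\sharp_{\ell(T,\theta)}\big)^2\quad\text{for all }\eta.$$

**Lemma 4** *There is a power of two $M=M(N,\nu,\kappa)$ such that, for dyadic $s<T$ and $\theta>0$:*

(a) *if $\gamma(T)\ge M^2\theta^{-1+1/N}$, then $\mathbf I(T,\theta)$ holds;*

(b) *if $\sum_{Ms\le t\le T/M}\gamma(t)\ge M\theta^{-1+1/N}$, where $t$ is dyadic, then $\mathbf I(s,\theta)$ implies $\mathbf I(T,\theta/2)$.*

*Proof* Fix $\eta$ with $K(\eta^2)>0$. Write $\eta^\sharp=\eta^\sharp_{\ell(T,\theta)}$ and $\mathcal V=\int_{E_T}(\eta^\sharp)^2$.

(a) For $t=T/M$, formulas (2) and (7) give $\varrho^{1-N}\ge M$. Thus $\varrho\le1$ and $\varrho^N\le1/M$. Now (7) and (8) yield $K(\eta^2)\le C\theta \mathcal V/M$, which suffices for large $M$.

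(b) Since $\ell(T,\theta)\le\ell(T,\theta/2)$, it is enough to prove that $K(\eta^2)\le\theta \mathcal V/2$. By (4) and (7) there is a dyadic $t\in[Ms,T/M]$ such that, with $\varrho=\varrho(t,\theta)$,
$$\varrho^{N-1}\int W_t(\eta^\sharp)^2\le C\mathcal V/M. \tag{9}$$
If $\varrho\le1$, then (7)–(9) give $K(\eta^2)\le C\theta \mathcal V/M$, and we are done.

Suppose that $\varrho>1$, and put $L=\ell(t,\theta)=\varrho\lambda(t)$. Lemma 1 and (9) give
$$\varrho^{N-1}\int\eta^2de_t\le C\mathcal V/M. \tag{10}$$
Cover $\mathbb R^N$ by balls $B_j$ of radius $L$ such that the balls $8B_j$ have bounded overlap. Fix $\delta=1/24$ and put $\eta_j=\inf_{8B_j}\eta$. Call $j$ *flat* if $\eta_j>0$ and $\eta\le(1+\delta)\eta_j$ on $8B_j$; in this case $8B_j\subset O$. Call $j$ *good* if it is flat and Lemma 3(b) holds for $B_j$, with a function $\chi_j$.

Define
$$\psi=(1-\delta)\max_{j\text{ good}}\eta_j^2\chi_j,\qquad\tilde\eta=(\eta^2-\psi)^{1/2},$$
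where an empty maximum is zero. Since $\omega(t)/L=\theta\varrho^{N-1}$, Lemma 3(b) and (9) give
$$K(\psi)\le C\theta\varrho^{N-1}\int W_t\eta^2\le C\theta \mathcal V/M. \tag{11}$$

We have $\delta\eta^2\le\tilde\eta^2\le\eta^2$ and $|\nabla\psi|\le2\eta^2/L$. So $\tilde\eta$ is Lipschitz, and $|\nabla\tilde\eta|\le\delta^{-1/2}(|\nabla\eta|+\eta/L)$. As $\ell(s,\theta)\le M^{-1/2}L$, it follows that $\tilde\eta^\sharp_{\ell(s,\theta)}\le\tilde\eta+CM^{-1/2}\eta^\sharp$. Hence $\mathbf I(s,\theta)$ gives
$$K(\tilde\eta^2)\le2\theta\int_{E_s}\tilde\eta^2+C\theta \mathcal V/M. \tag{12}$$

We estimate the last integral on three kinds of balls.

- If $j$ is good, then $\tilde\eta^2\le3\delta\eta^2$ on $B_j$. The union of these balls contributes at most $3\delta \mathcal V$.
- If $j$ is flat but not good, then Lemma 3(a) applies. By (10), these balls contribute at most $C\varrho^{N-1}\sum_j\eta_j^2e_t(8B_j)\le C\mathcal V/M$.
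- If $j$ is not flat, then $\eta\le CL\|\nabla\eta\|_{L^\infty(8B_j)}\le CM^{-1/2}\eta^\sharp$ on $B_j$, provided that $M\ge81$. The union of these balls contributes at most $C\mathcal V/M$.

Adding (11) and (12), we find $K(\eta^2)\le(1/4+C/M)\theta \mathcal V$. This proves (b) for large $M$. □

*Proof of Theorem 1* Fix $\theta_0>0$ and a dyadic $T_0$ with $\ell(T_0,\theta_0)\le1$. Put $\theta_i=2^i\theta_0$. By **(U)** we can define $T_{i+1}$ as the largest dyadic $s$ for which
$$\sum_{Ms\le t\le T_i/M}\gamma(t)\ge M\theta_{i+1}^{-1+1/N}.$$

Suppose that $\mathbf I(T_0,\theta_0)$ fails. By Lemma 4(b), every $\mathbf I(T_i,\theta_i)$ fails. By Lemma 4(a), $\gamma(T_i)<M^2\theta_i^{-1+1/N}$ for all $i$. The maximality of $T_{i+1}$ and the monotonicity of $\gamma$ now give
$$\sum_{T_{i+1}<t\le T_i}\gamma(t)\le M\theta_{i+1}^{-1+1/N}+2(\log_2M)\gamma(T_i)\le C\theta_i^{-1+1/N}.$$
The right-hand side is summable in $i$, which contradicts **(U)**.

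Thus $K(\eta^2)\le\theta_0\int_O(\eta_1^\sharp)^2$ for every $\theta_0>0$, and so $K(\eta^2)\le0$. For $0\le\varphi\in C_c^\infty(O)$ take $\eta=\zeta\sqrt{\varphi+\varepsilon}$, where the cutoff $\zeta$ equals $1$ on the support of $\varphi$, and let $\varepsilon\to0$. The general case follows by density. □

### 3.3 The comparison principle

**Theorem 2** *Let $\omega$ be admissible and satisfy **(U)**. Let $p=(a,\mu,h,D)$, where $a$ has modulus $\omega$ and $D$ is order convex. If $u\in S(p)$, $v\in S(a,\mu,h',D)$ and $h\le h'$ in $X^*$, then $u\le v$. In particular, $(EP)_p$ is Hadamard well-posed at $p$.*

*Proof* Put $w=(u-v)_+$ and
$$J=1_{\{w>0\}}\big(a(x,u,\nabla u)-a(x,v,\nabla v)\big),\qquad F=1_{\{w>0\}}\big(a(x,u,\nabla v)-a(x,v,\nabla v)\big).$$
Then $|F|\le\omega(w)$. By (A2), $J-F=A\nabla w$ with $A$ elliptic; one can take for $A$ a multiple of the identity plus a skew-symmetric matrix.

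Let $\varphi\in X$ with $0\le\varphi\le mw$ for some $m>0$. Then $u-\varphi/m$ and $v+\varphi/m$ belong to $D$. Adding the two variational inequalities, we obtain
$$\int_\Omega J\cdot\nabla\varphi+\mu\int_\Omega w\varphi\le0. \tag{13}$$
Hence Theorem 1 applies in $\Omega$.

Near a boundary point, flatten $\partial\Omega$ by a bi-Lipschitz shear. Extend $w$ and the tangential components of the transformed $J$ evenly, and the normal component oddly. The structure of $J$ is preserved, with another $\nu$ and a multiple of $\omega$. The remaining hypothesis of Theorem 1 follows from (13), applied to the sum of a test function and its reflection.

Theorem 1 and a partition of unity now give $\int_\Omega J\cdot\nabla\varphi\le0$ for all nonnegative $\varphi\in X$. The choice $\varphi=1-\min\{w,1\}$ yields $\int J\cdot\nabla\min\{w,1\}\ge0$. By (13), $\int w\min\{w,1\}\le0$, so $w=0$. The last assertion follows from Proposition 1. □

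**Remark 1** If $u$ or $v$ has a bounded gradient, the comparison holds with $\omega(|z-z'|)(1+|\xi|)$ on the right of (A3). It suffices to use that gradient in the definition of $F$.

## 4 An unstable cell

In this section **(U)** fails. We write $\mathcal B=B(0,1/4)$. Constants $C$ depend only on $N$, while constants $C'$ may also depend on $\varepsilon$, $\omega$ and the choices made in the construction.

**Proposition 3** *There is a positive integer $\Pi=\Pi(N)$ with the following property. For each $\varepsilon\in(0,1/10)$ there are $c>0$, a bounded concave modulus $\omega^*$ with $\omega^*(t)=o(\omega(t))$ as $t\to0$, and continuous maps $\beta,\beta_n^\pm:\mathbb R^N\times\mathbb R\to\mathbb R^N$, $\Pi$-periodic in the last variable, such that:*

(i) $|\beta(y,z)|,\ |\beta_n^\pm(y,z)|\le C\varepsilon^{-1}1_{\{|y|<2\varepsilon\}}+\varepsilon1_{\{|y|<1/2\}}$;

(ii) *$\beta$ has modulus $\omega^*$ on $\mathbb R^{N+1}$, and $\beta_n^\pm\to\beta$ uniformly;*

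(iii) *if $V_n^\pm\in H^1(\mathcal B)\cap C(\overline{\mathcal B})$ satisfy*
$$-\operatorname{div}\big(\nabla V_n^\pm+\beta_n^\pm(y,V_n^\pm)\big)=g_n^\pm,\qquad|g_n^\pm|\le c/2,\qquad|V_n^\pm|<1\text{ on }\partial\mathcal B, \tag{14}$$
*then $\|V_n^+-V_n^-\|_\infty+\|g_n^+-g_n^-\|_\infty$ does not tend to zero.*

The construction uses two trees, namely the two sides of Peano's curve. Put $L_k=3^{-k}$. Let $Q=L_k([i,i+1]\times[j,j+1])$ be a triadic square of generation $k$. Let $g_Q:[0,1]^2\to Q$ be the affine bijection that acts on each coordinate separately and sends $0$ to the endpoint with even numerator. Define $\Gamma^\pm(Q)$ as the images under $g_Q$ of the polygonal lines
$$\Gamma^+:\ (0,\tfrac13),\,(0,1),\,(\tfrac23,1),\,(\tfrac23,\tfrac13);\qquad\Gamma^-:\ (1,\tfrac23),\,(1,0),\,(\tfrac13,0),\,(\tfrac13,\tfrac23).$$
The *positive* and *negative nodes* of $Q$ are $g_Q(0,1)$ and $g_Q(1,0)$. Each of the lines $\Gamma^\pm(Q)$ contains the node of the same sign of $Q$ and of each of its nine children.

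**Lemma 5** *If $Q$ and $Q'$ have generations $j$ and $k$, then* $\operatorname{dist}(\Gamma^+(Q),\Gamma^-(Q'))\ge L_{\max\{j,k\}+1}$.

*Proof* Let $\Sigma_k^+$ be the set where $y_1/L_k$ is an even integer or $y_2/L_k$ is an odd integer. Define $\Sigma_k^-$ by exchanging the parities. Then $\Sigma_k^\pm\subset\Sigma_{k+1}^\pm$. For a square of generation $k$, its line $\Gamma^\pm$ lies in $\Sigma_{k+1}^\pm$ and misses $\Sigma_k^\mp$. This shows that $\Gamma^+(Q)$ and $\Gamma^-(Q')$ are disjoint when $j\ne k$.

They are also disjoint when $Q=Q'$. If $j=k$ and $Q\ne Q'$, a common point would lie in $\partial Q\subset\Sigma_k^+\cup\Sigma_k^-$, which is impossible. Finally, both lines are unions of edges of the grid of mesh $L_{\max\{j,k\}+1}$. □

*Proof of Proposition 3*

*Step 1: the scales.* Define $s_k$ by $s_k\lambda(s_k)^{N-2}=L_k^N$. By (2), $3\le s_k/s_{k+1}\le9$. Moreover $(\lambda(s_k)/L_k)^{N-1}=\gamma(s_k)$, and this sequence is nonincreasing and summable.

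Given a small $\delta>0$, choose positive numbers $m_k\to\infty$ with $1\le m_{k+1}/m_k\le2$ such that the widths $d_k=m_k\lambda(s_k)$ satisfy
$$\sum_{k\ge0}(d_k/L_k)^{N-1}\le\delta. \tag{15}$$
Then $d_k\le L_k/4$ and $1/9\le d_{k+1}/d_k\le2/3$. Put
$$\omega_k=L_k^Nd_k^{1-N}=m_k^{1-N}\omega(s_k),\qquad t_k=d_k\omega_k=m_k^{2-N}s_k.$$
We have $\sum\omega_k<\infty$ and $t_{k+1}\le t_k/3$. Also $\omega_k/\omega(t_k)\le m_k^{-N/2}$ as soon as $m_k\ge1$.

The function
$$\hat\omega(t)=\sum_k\omega_k\min\{1,(t/t_k)^{3/4}\}$$
is a bounded concave modulus. Its $k$-th term is at most
$$\frac{\omega_k}{\omega(t_k)}\,\omega(t)\min\{(t_k/t)^\kappa,(t/t_k)^{1/4}\}.$$
Hence $\hat\omega(t)=o(\omega(t))$ as $t\to0$.

*Step 2: two networks.* Write a triadic subcube of $[0,1]^N$ as $Q=Q_1\times Q_2$, where $Q_1$ is a square. Its nodes $y^\pm(Q)$ are the nodes of $Q_1$ paired with the centre of $Q_2$. For each child $Q'$ of $Q$, join $y^\pm(Q')$ to $y^\pm(Q)$ as follows: first move the last $N-2$ coordinates along a segment, then follow $\Gamma^\pm(Q_1)$. This path lies in $Q$ and has at most four segments. We assign to it the generation of $Q$. Translate the whole configuration so that the unit cube is centred at $0$.

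For every $k$, remove from the cube the open $(6+15\sqrt N)d_k$-neighbourhoods of all paths of generation $k$. Let $Z$ be the remaining set. By (15), the removed measure is at most $C\delta$. Fix $\delta$ so small that $|Z\cap B(0,\varepsilon)|>0$.

Let $T_k^+$ be the union of all positive paths of generation $k$. Let $T_k^-$ be the union of the negative paths of generation $k$ that start from children $Q'$ with $|Q'\cap Z|>0$. Denote by $\mathcal N_k^\pm$ the $3d_k$-neighbourhood of $T_k^\pm$. We claim that
$$\mathcal N_k^-\cap\mathcal N_j^+\ne\emptyset\quad\Longrightarrow\quad L_j\le15d_k. \tag{16}$$
Indeed, Lemma 5 gives $L_{\max\{j,k\}+1}\le3(d_j+d_k)$. For $j=k$ this is excluded by (15), after decreasing $\delta$ if necessary. For $j\neq k$ it gives $L_{\max\{j,k\}}\le15d_{\min\{j,k\}}$. If $j<k$, then $\operatorname{dist}(Z,T_j^+)\le5d_j+\sqrt NL_k\le(5+15\sqrt N)d_j$, contrary to the definition of $Z$. So $j>k$, and (16) follows.

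When $L_j\le15d_k$, the cubes of generation $j$ that contribute to the intersection lie within distance $Cd_k$ of $T_k^-$. Therefore
$$|\mathcal N_k^-\cap\mathcal N_j^+|\le C(d_k/L_k)^{N-1}(d_j/L_j)^{N-1}. \tag{17}$$

*Step 3: flows along the networks.* Let $\vartheta_d$ be a standard radial mollifier of radius $d$. Summing over the cubes of generation $k$, put
$$\rho_k^+=\sum_Q|Q|\,\vartheta_{d_k}(\cdot-y^+(Q)),\qquad\rho_k^-=\sum_Q|Q\cap Z|\,\vartheta_{d_k}(\cdot-y^-(Q)).$$
In $\mathcal B$ we have $\rho_0^\pm=0$, and $\rho_k^+\to1$, $\rho_k^-\to1_Z$ as distributions.

For each path of generation $k$, convolve its unit tangent measure with $\vartheta_{d_k}$. Add the compactly supported radial field, centred at the starting point, whose divergence is $\vartheta_{d_{k+1}}-\vartheta_{d_k}$. Sum these fields with the weights $|Q'|$ for positive paths and $|Q'\cap Z|$ for negative paths. We obtain smooth fields $G_k^\pm$, supported within distance $d_k$ of $T_k^\pm$, such that
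$$\operatorname{div}G_k^\pm=\rho_{k+1}^\pm-\rho_k^\pm,\qquad|G_k^\pm|+d_k|\nabla G_k^\pm|\le C\omega_k.$$

Choose smooth functions $\phi_k^\pm$ with values in $[0,1]$, equal to $1$ within distance $d_k$ of $T_k^\pm$ and to $0$ beyond distance $2d_k$, with $|\nabla^i\phi_k^\pm|\le Cd_k^{-i}$ for $i=1,2$. Put $\Phi_k^\pm=t_k(\phi_k^\pm)^4$. Let $\Phi_*=\phi_*^4$, where $\phi_*$ is smooth, $0\le\phi_*\le1$, $|\nabla\phi_*|\le C/\varepsilon$, $\phi_*=0$ on $B(0,\varepsilon)$ and $\phi_*=1$ off $B(0,2\varepsilon)$.

For $1\le n\le\infty$ and a constant $c\in(0,1)$ define
$$\Phi^n=\Phi_*+c\sum_k\Phi_k^++c\sum_{k<n}\Phi_k^-,\qquad G^n=c\sum_kG_k^++c\sum_{k<n}G_k^-,$$
$$Y^n=\nabla\Phi^n+G^n,\qquad F^n=\frac c2\sum_{k\ge n}G_k^-.$$
As $n\to\infty$, we have $\Phi^n\uparrow\Phi^\infty$, $Y^n\to Y^\infty$ and $F^n\to0$, all uniformly. For finite $n$,
$$\operatorname{div}G^n=c(1+\rho_n^-),\qquad\operatorname{div}F^n=\frac c2(1_Z-\rho_n^-)\quad\text{in }\mathcal B. \tag{18}$$

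The fields $\nabla\Phi_k^\pm$ and $G_k^\pm$ are bounded by $C\omega_k(\Phi_k^\pm/t_k)^{3/4}$, and their gradients by $C\omega_k/d_k\le C'\omega_k/t_k$. Consequently, uniformly in $n$,
$$|Y^n|\le C'\hat\omega(\Phi^n),\qquad|Y^n(y)-Y^n(y')|\le C'\hat\omega(|y-y'|). \tag{19}$$

*Step 4: the convection terms.* Let $\pi(s)=\max\{-1,\min\{s,1\}\}$. Let $\sigma$ be the odd, $1$-Lipschitz, $\Pi$-periodic zigzag function with $\sigma(z)=z$ for $|z|\le\Pi/4$. The integer $\Pi$ will be fixed in Step 5. Take a smooth cutoff $\zeta_0$, equal to $1$ on $\mathcal B$ and supported in $B(0,1/2)$. Put
$$\beta_n(y,z)=-\zeta_0(y)Y^n(y)\,\pi\Big(\frac{\sigma(z)}{\Phi^n(y)}\Big),\qquad\beta=\beta_\infty,\qquad\beta_n^\pm=\beta_n\pm\zeta_0F^n.$$
Where $\Phi^n=0$ we have $Y^n=0$, and there we set $\beta_n=0$. Property (i) holds if $c$ is small, whatever the value of $\Pi$.

For $\Phi\ge\Phi'>0$ and real $s,s'$ one has
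$$|\pi(s/\Phi)-\pi(s'/\Phi')|\le\min\Big\{2,\frac{|s-s'|+\Phi-\Phi'}{\Phi}\Big\}.$$
Concavity gives $\hat\omega(\Phi)\min\{1,d/\Phi\}\le\hat\omega(d)$. Combine these two facts with (19) and the uniform Lipschitz bound on $\Phi^n$. It follows that every $\beta_n$ has modulus $\omega^*=C'\hat\omega$, and that
$$\|\beta_n-\beta\|_\infty\le\|Y^n-Y^\infty\|_\infty+C'\hat\omega(\|\Phi^n-\Phi^\infty\|_\infty)\to0.$$
This proves (ii).

*Step 5: the solutions are trapped.* Let $V=V_n^\pm$ satisfy (14). Then $V$ is the sum of a harmonic function and the Newtonian potential of $\operatorname{div}(1_{\mathcal B}\beta_n^\pm(\cdot,V))+1_{\mathcal B}g_n^\pm$. By (i), this potential is continuous and bounded by a constant depending only on $N$. The same is then true of $V$. Fix $\Pi=\Pi(N)$ so that $|V|\le\Pi/4$. Then $\sigma(V)=V$.

Since $\Phi^n\ge1$ on $\partial\mathcal B$, the function $\varphi=(V-\Phi^n)_+$ lies in $H_0^1(\mathcal B)$. Where it is positive, the flux in (14) equals $\nabla\varphi-G^n\pm F^n$. By (18),
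$$\int|\nabla\varphi|^2=\int\big(g_n^\pm-\operatorname{div}G^n\pm\operatorname{div}F^n\big)\varphi\le0.$$
The same argument applies to $-V$, because $\beta_n$ is odd in $z$. Hence $|V_n^\pm|\le\Phi^n$.

Write $V_n^+-V_n^-=\alpha_n\Phi^n$, with $|\alpha_n|\le2$ and $\alpha_n=0$ on $\{\Phi^n=0\}$. Subtracting the two equations gives
$$-\operatorname{div}\big(\nabla(\alpha_n\Phi^n)-\alpha_nY^n+2F^n\big)=g_n^+-g_n^-. \tag{20}$$

*Step 6: proof of* (iii). Suppose that both differences tend to zero. Then $\alpha_n\to0$ pointwise. Indeed, $\Phi^n\to\Phi^\infty$, and $\alpha_n=0$ where $\Phi^\infty=0$.

Choose smooth functions $\chi_k\ge0$, supported in $\mathcal N_k^-$ and equal to $1$ within distance $2d_k$ of $T_k^-$, with $|\nabla^i\chi_k|\le Cd_k^{-i}$ for $i=1,2$. Let $H:[0,\infty)\to[0,1]$ be smooth, with $H(0)=0$ and $H=1$ on $[1,\infty)$. Put $\psi_n=H(\sum_{k<n}\chi_k)$. Then $\psi_n=0$ on $Z$ and $\psi_n=1$ on the support of $\rho_n^-$. Since $d_k$ decreases geometrically,
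$$|\nabla^i\psi_n|\le C\sum_kd_k^{-i}1_{\mathcal N_k^-}\qquad(i=1,2).$$

Take $0\le\zeta\in C_c^\infty(B(0,\varepsilon))$ with $\int_Z\zeta>0$. Testing (20) with $\zeta\psi_n$ and using (18), we get
$$c\int\rho_n^-\zeta=\int\alpha_n\big(\Phi^n\Delta(\zeta\psi_n)+Y^n\cdot\nabla(\zeta\psi_n)\big)+o(1). \tag{21}$$

The terms of the integrand that contain no derivative of $\psi_n$ are uniformly bounded. The derivatives of $\psi_n$ vanish on the supports of $\Phi_k^-$ and $G_k^-$ for $k<n$, and $\Phi_*=0$ on $B(0,\varepsilon)$. So only the positive network occurs in the other terms. These are therefore dominated, independently of $n$, by
$$C'\sum_{k,j}\Big(\frac{t_j}{d_k^2}+\frac{\omega_j}{d_k}\Big)1_{\mathcal N_k^-\cap\mathcal N_j^+}.$$
Observe that $\omega_j(d_j/L_j)^{N-1}=L_j$ and $t_j(d_j/L_j)^{N-1}\le L_j^2$. By (15)–(17), the integral of the dominating function is at most
$$C'\sum_k\Big(\frac{d_k}{L_k}\Big)^{N-1}\sum_{j:\,L_j\le15d_k}\Big(\frac{L_j^2}{d_k^2}+\frac{L_j}{d_k}\Big)<\infty.$$
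By dominated convergence the right-hand side of (21) tends to $0$. The left-hand side tends to $c\int_Z\zeta>0$, a contradiction. □

## 5 Ill-posedness for every bounded load

We now place small copies of the cell along families of paraboloids. Every solution is almost tangent to one of these paraboloids, and near the point of contact it enters a cell.

**Theorem 3** *Let $\omega$ be admissible and suppose that **(U)** fails. Let $U\subset\Omega$ be an open ball. There is a bounded map $b:\mathbb R^N\times\mathbb R\to\mathbb R^N$, vanishing off $U\times\mathbb R$ and having modulus $\omega$ jointly in $(x,z)$, with the following property.*

*Let $a(x,z,\xi)=\xi+b(x,z)$ and $p=(a,\mu,h,D)$, where $\mu>0$, $h\in L^\infty(\Omega)$ and $D+H_0^1(U)\subset D$. Then $S(p)$ has more than one point, so $(EP)_p$ is not Hadamard well-posed at $p$. If $D$ is also order convex, then $S(p)$ is a compact connected set with the cardinality of the continuum.*

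*Proof*

*Step 1: construction of $b$.* Take $\beta$ from Proposition 3, with a number $\varepsilon=\varepsilon(N)$ to be fixed in Step 2. Choose disjoint balls $B(x_i,2R_i)$, $i\ge1$, in a compact subset of $U$. Put
$$q_i(x)=i|x-x_i|^2/R_i^2,\qquad M_i=i(1+\Delta q_i),\qquad\tau_i=M_ir_i^2.$$
Here $r_i>0$ is small. We require $\tau_i\le r_i$ and $R_i/r_i\ge10r_*$, where $r_*=2\Pi+N+1$.

For $j\in\mathbb Z^N$ with $|j|\le R_i/r_i$, define on the cell $B(x_i+r_ij,r_i/2)$
$$b_i(x,z)=\frac{\tau_i}{r_i}\,\beta\Big(\frac{x-x_i}{r_i}-j,\ \frac{z-q_i(x)}{\tau_i}-\frac{j_1}2\Big). \tag{22}$$
Set $b_i=0$ outside these disjoint cells. Since $\beta$ vanishes for $|y|\ge1/2$ and $\omega^*$ is concave, $b_i$ has modulus $d\mapsto C_i\sqrt{\tau_i}\,\omega^*(d/\tau_i)$, with $C_i$ independent of $r_i$.

We claim that
$$\sup_{s>0}\frac{\sqrt\tau\,\omega^*(s)}{\omega(\tau s)}\to0\quad\text{as }\tau\to0.$$
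For $\tau\le1$ the quotient is at most $\omega^*(s)/\omega(s)$, which is small for small $s$. For $s\ge s_0>0$ it is at most $\|\omega^*\|_\infty\sqrt\tau/\omega(\tau s_0)$. This tends to zero, because the failure of **(U)** forces $\gamma(t)\to0$ as $t\to0$.

We can thus choose $r_i$ so that $b_i$ has modulus $2^{-i}\omega$. Then $b=\sum_ib_i$ has modulus $\omega$. It is bounded because it vanishes off $U\times\mathbb R$.

*Step 2: every solution enters a cell.* Let $v\in S(p)$. In $U$ it solves $-\Delta v-\operatorname{div}b(x,v)+\mu v=h$, so it is continuous there by Proposition 2(b). For $|y|<2R_i/r_i$ put
$$V(y)=\tau_i^{-1}(v-q_i)(x_i+r_iy).$$
Then $-\Delta V=\operatorname{div}\tilde\beta+g$, where $g=(h-\mu v+\Delta q_i)/M_i$. The field $\tilde\beta$ is bounded by the sum of the integer translates of the majorant in Proposition 3(i). For large $i$ we have $|g|\le\min\{\varepsilon,c/4\}$.

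Let $\bar V=V*\vartheta_1$. The majorant has integral at most $C\varepsilon$, so $|\Delta\bar V|\le C\varepsilon$ for $|y|\le R_i/r_i$.

If $\mathcal E$ is the fundamental solution of $-\Delta$, then $V-\bar V=(\mathcal E-\mathcal E*\vartheta_1)*(-\Delta V)$. This kernel is integrable and supported in the closed unit ball, and its gradient is bounded by $C|y|^{1-N}$. Consequently,
$$|V(y)-\bar V(y)|\le C\varepsilon\quad\text{if }|y|\le R_i/r_i\text{ and }\operatorname{dist}(y,\mathbb Z^N)\ge1/4. \tag{23}$$

The function $v$ is bounded on the union of the balls $B(x_i,2R_i)$. On the other hand, $q_i(x_i)=0$ and $q_i\ge i/4$ for $|x-x_i|\ge R_i/2$, and mollification changes $q_i$ only by a constant. So, for large $i$, the maximum of $\bar V$ on $\{|y|\le R_i/r_i\}$ is attained at a point $y_*$ with $|y_*|\le R_i/(2r_i)$. Fix such an $i$. Proposition 2(a), applied after scaling to $\bar V(y_*)-\bar V$, gives
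$$|\bar V-\bar V(y_*)|\le C\varepsilon\quad\text{on }B(y_*,r_*). \tag{24}$$

As $j_1$ runs through $2\Pi$ consecutive integers, $j_1/2$ runs through all multiples of $1/2$ modulo $\Pi$. Hence there are $j\in\mathbb Z^N$ and $m\in\mathbb Z$ with
$$|j-y_*|\le r_*-1,\qquad|\bar V(y_*)-j_1/2-m\Pi|\le1/4.$$
The constants in (23) and (24) depend only on $N$. Thus, for a small enough $\varepsilon=\varepsilon(N)$,
$$|V(j+y)-j_1/2-m\Pi|\le1/2\quad\text{for }y\in\partial\mathcal B. \tag{25}$$

*Step 3: nonuniqueness.* Suppose that $S(p)=\{v\}$. In the one cell $(i,j)$ just found, replace $\beta$ in (22) by $\beta_n^\pm$. This defines parameters $p_n^\pm\to p$. By Proposition 1 there are $u_n^\pm\in S(p_n^\pm)$, and both sequences converge to $v$ in $X$. By Proposition 2(b) they also converge locally uniformly in $U$.

Put
$$V_n^\pm(y)=\tau_i^{-1}(u_n^\pm-q_i)(x_i+r_i(j+y))-j_1/2-m\Pi.$$
By periodicity and (25), these functions satisfy (14) for large $n$, with $g_n^\pm=(h-\mu u_n^\pm+\Delta q_i)/M_i$. Both $V_n^+-V_n^-$ and $g_n^+-g_n^-$ tend to zero uniformly. This contradicts Proposition 3(iii).

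*Step 4: connectedness.* We use an approximation argument of the type found in [8]; see [15] for related results on variational inequalities. Let $D$ be order convex and $u_0,u_1\in S(p)$. Let $b^{(n)}$ be the mollification of $b$ in $z$ at scale $1/n$. For $s\in[0,1]$ consider the flux
$$\xi+b^{(n)}(x,z)+(1-s)(b-b^{(n)})(x,u_0(x))+s(b-b^{(n)})(x,u_1(x)).$$
It has modulus $C_n\sqrt t$. By Theorem 2, the corresponding problem has a unique solution $u_{n,s}$, which is continuous in $s$. Moreover $u_{n,0}=u_0$ and $u_{n,1}=u_1$.

By Proposition 1, $\sup_s\operatorname{dist}(u_{n,s},S(p))\to0$. So the compact set $S(p)$ cannot be split into two nonempty parts at positive distance, and it is connected. A compact connected metric space with more than one point has the cardinality of the continuum. □

### 5.1 Applications

The sets $H_0^1(\Omega)$ and $H^1(\Omega)$ satisfy the hypotheses on $D$ in both Theorem 2 and Theorem 3. The two theorems therefore give the following equivalence.

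**Corollary 1** *For an admissible modulus $\omega$ and $N\ge2$, the following are equivalent:*

(a) *condition **(U)** holds;*

(b) *$(EP)_p$ is Hadamard well-posed at each $p$ whose flux has modulus $\omega$ and whose set $D$ is order convex;*

(c) *for each bounded $b$ with modulus $\omega$ on $\mathbb R^{N+1}$, there is at least one $h\in L^\infty(\Omega)$ for which*
$$-\Delta u-\operatorname{div}b(x,u)+u=h,\qquad u\in H_0^1(\Omega),$$
*has at most countably many weak solutions.*

**Example 1** Let $\omega(t)=\sqrt t\,(\log(1/t))^s$ for small $t$, where $s\ge0$, and let $\omega$ be a multiple of $\sqrt t$ for the remaining $t$. Condition (1) means $s\le1/2$, while **(U)** means
$$s\le\frac N{2(N-1)}.$$
Thus Theorem 2 goes beyond (1) in every dimension $N\ge2$. The critical exponent is $1$ for $N=2$ and $3/4$ for $N=3$. The classical value $1/2$ is its limit as $N\to\infty$.

**Example 2** Let $\omega(t)=\delta t^\alpha$, with $\delta>0$ and $0<\alpha<1/2$. Then **(U)** fails. For $h\in L^\infty(\Omega)$, the coefficients $\xi+b(x,z)$ and $\mu z-h(x)$ from Theorem 3 satisfy the Višik conditions (P1)–(P4) of [6, Sect. 4]. The perturbation $b$ can have an arbitrarily small $C^\alpha$ norm and an arbitrarily small support in $x$. The Dirichlet and Neumann problems are generalized Hadamard well-posed at every load, but Hadamard well-posed at no bounded load. In particular, a Višik operator with a strongly increasing term of order zero need not give a well-posed problem for generic loads in $L^\infty(\Omega)$ or $C(\overline\Omega)$.
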